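\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\PG}{\textsf{PathGrad}}
\newcommand{\PGRIS}{\textsf{PathGrad-RIS}}

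\title{The Optimal Trade-off between Influence and Budget Saving\\
in Continuous Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous influence maximization with budget saving (CIM-BS), one maximizes
$g(\bx)+\lambda(k-c(\bx))$ subject to $c(\bx)\le k$, where $g$ is the influence
spread of a strategy mix and $c$ is a convex cost. Chen, Zhang and Zhao obtained
the ratio $1/2-\varepsilon$, and $1-1/e-\varepsilon$ under independent strategy
activation. Later work gives $1-1/e-\varepsilon$ for general smooth instances.
We determine the optimal ratio, as a function of the weight placed on saving,
for both of their running examples, the 1-norm and the 2-norm cost.
The main step is an exact trade-off for the 2-norm: with a fraction
$\beta\in[0,1]$ of the cost of any strategy mix, one can secure a fraction
$\min\{\beta,\sqrt2\beta-\beta^2/2\}-\varepsilon$ of its influence.
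In particular, up to $\beta=2\sqrt2-2\approx0.828$ the guarantee is as good as
for a concave objective. In terms of $\rho=\lambda k/\OPT$, the optimal ratio has
a constant, a quadratic and a linear phase, and rises from $0.914$ to $1$.
For arbitrary convex costs it is $1-1/e$ when $\rho\le1/e$, and $1+\rho\ln\rho$
otherwise. Improving either curve at any point takes exponentially many queries
to the activation functions.
\end{abstract}

\section{Introduction}

In continuous influence maximization~\cite{KKT}, a marketer divides effort among
$d$ strategies. A mix $\bx\in\R_+^d$ turns each node $v$ of a social network into
a seed with probability $h_v(\bx)$, and the seeds start a diffusion that reaches
$g(\bx)$ nodes in expectation. Chen, Zhang and Zhao~\cite{CZZ} added a reward for
money left unspent. Their problem, CIM-BS, is to maximize
$g(\bx)+\lambda(k-c(\bx))$ over mixes of cost $c(\bx)\le k$. The cost is convex,
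and their two concrete choices are $\|\bx\|_1$ and $\|\bx\|_2$. They prove the
ratio $1/2-\varepsilon$ for monotone DR-submodular $h_v$, and $1-1/e-\varepsilon$
when the strategies act independently.

The best guarantee we know of in the literature comes from Mitra, Feldman and
Karbasi~\cite{MFK}. On smooth instances it recovers a $1-1/e-\varepsilon$
fraction of the influence of the optimum and a $1-\varepsilon$ fraction of its
saving. If the optimum spends the whole budget, this is the ratio
$1-1/e-\varepsilon$, whatever the cost function and however large $\lambda$ is.

To do better, we ask how much of the influence of an unknown mix can be secured
with a fraction $\beta$ of its cost. We show that the exact answers, for general
convex costs and for the 2-norm respectively, are
\begin{equation}\label{eq:A}
A_1(\beta)=1-e^{-\beta},\qquad
A_2(\beta)=\min\Big\{\beta,\ \sqrt2\,\beta-\frac{\beta^2}{2}\Big\},
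\qquad 0\le\beta\le1 .
\end{equation}
These curves settle the approximability of CIM-BS for both costs. Let
$\rho=\lambda k/\OPT\in[0,1]$ be the value of the unspent budget relative to the
optimum. The optimal ratio is
$\alpha_p(\rho)=\max_{0\le\beta\le1}\{A_p(\beta)+\rho(1-\beta)\}$, that is,
\begin{equation}\label{eq:alpha}
\alpha_1(\rho)=\begin{cases}1-1/e,&\rho\le 1/e,\\ 1+\rho\ln\rho,&\rho\ge1/e,\end{cases}
\qquad
\alpha_2(\rho)=\begin{cases}
\sqrt2-\frac12,&\rho\le\sqrt2-1,\\
\rho+\frac12(\sqrt2-\rho)^2,&\sqrt2-1\le\rho\le2-\sqrt2,\\
1-(3-2\sqrt2)(1-\rho),&\rho\ge2-\sqrt2 .
\end{cases}
\end{equation}
For example, with the 2-norm cost and $\rho=3/4$, the ratio is $0.957$.
Here \cite{CZZ} guarantees $0.5$, the benchmark $1-1/e$ is $0.632$, and spending
nothing gives $0.75$.

Our algorithm keeps a probability distribution over effort levels for each
strategy, and plays $\beta$ times its mean or root mean square. It updates the
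distributions with a separable upper bound on the influence, assembled from
gradients along paths that end at the played point. The work lies in choosing
these paths so that nothing is lost. For $\beta$ near $1$ we use one ascending
path, and find the worst distribution by a variational argument. For smaller
$\beta$ we add a second path that descends from above. It carries the guarantee
down to $\beta=2\sqrt2-2$, where $A_2$ meets the diagonal.

To summarize, we contribute (a) an algorithm that attains \eqref{eq:A} and
\eqref{eq:alpha} up to $\varepsilon$, for general activation functions and
without Lipschitz or smoothness constants (Theorems~\ref{thm:main}
and~\ref{thm:grad}); and (b) a matching query lower bound for every $\rho$
(Theorem~\ref{thm:lower}). The proofs are in the appendix.

\medskip\noindent{\bf Related works.\ \ }
Reverse influence sampling (RIS) is due to Borgs et al.~\cite{BBCL}. It was
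refined in~\cite{IMM} and carried over to marketing strategies
in~\cite{CWY,CZZ}. Recent nearly linear-time algorithms~\cite{Sed,Zha} concern
seed sets and keep the ratio $1-1/e-\varepsilon$.

For a monotone submodular set function plus a linear one, the coefficients
$(1-1/e,1)$ were obtained in~\cite{SVW,Fel}. Jin et al.~\cite{Jin} proved the
profit bound $f-c-c\ln(f/c)$ for linear costs without a budget. Our curve
$\alpha_1$ is the budgeted, continuous counterpart of their bound, and is the
easy part of this paper. The main result is the curve $A_2$, and with it
$\alpha_2$. The ratio $1-1/e$ is optimal in the worst case over convex
sets~\cite{Von,PA26}, so $A_2$ has to rely on the geometry of the cost.

We borrow several tools. Turning a linear upper bound into an algorithm by online
learning is the framework of Pedramfar and Aggarwal~\cite{PA24}. Lifting
coordinates to distributions appears in Bach~\cite{Bach}, and averaging gradients
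along a ray in~\cite{FW,ZDC}. The ascending path extends the measured continuous
greedy process of Feldman, Naor and Schwartz~\cite{FNS}, who exceed $1-1/e$ on
dense packing polytopes. Pairing a lower with an upper path is in the spirit of
double greedy~\cite{BFNS}, and is used by Aggarwal and Lu~\cite{AL} for
non-monotone objectives. The lower bound uses Vondr\'ak's symmetry gap
method~\cite{Von}.

\section{Preliminary and Model}

The network has a set $V$ of $n$ nodes, and diffusion follows the triggering
model~\cite{KKT}. Each node independently draws a subset of its in-neighbors,
and the edges from that subset are live. The spread $\sigma(S)$ is the expected
number of nodes reachable from $S$ along live edges, so $\sigma(S)\ge|S|$. We set
$g(\bx)=\E[\sigma(S)]$, where $S$ contains each $v$ independently with
probability $h_v(\bx)$.

\begin{definition}[CIM-BS \cite{CZZ}]
Given a convex domain $\cD\subseteq\R_+^d$, a convex cost $c\ge0$, a budget $k$
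and a parameter $\lambda\ge0$, let $\cP=\{\bx\in\cD:c(\bx)\le k\}$ and
$s(\bx)=\lambda(k-c(\bx))$. The task is to maximize $g+s$ over $\cP$. The maximum
is denoted by $\OPT$.
\end{definition}

We assume that $\cP$ is compact, that $c$ is continuous, and that doing nothing
is allowed and free: $\bzero\in\cD$ and $c(\bzero)=0$. Then $\lambda k\le\OPT$,
and $g\le\OPT$ on $\cP$.

Inequalities, powers, $\vee$, $\wedge$ and $(\cdot)^+$ act on vectors
coordinatewise. A $C^1$ function $f$ is monotone and DR-submodular exactly when
$\nabla f(\bx)\ge\nabla f(\by)\ge\bzero$ for all $\bx\le\by$. We assume this of
each $h_v$ on a box containing $\cP$. A \emph{query} returns $h_v$ and
$\nabla h_v$ at a point of that box.

\begin{definition}[$p$-Convexity]
For $p\in\{1,2\}$, a convex set $\cK\subseteq\R_+^d$ is \emph{$p$-convex} if
$\{\bx^p:\bx\in\cK\}$ is convex. An instance is $p$-convex if every level set
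$\cK_b=\{\bx\in\cD:c(\bx)\le b\}$, $0\le b\le k$, is $p$-convex.
\end{definition}

Every instance is 1-convex. If $\cD$ is $\R_+^d$ or a box, the 2-norm cost gives
a 2-convex instance. So do quadratic costs $\sum_ia_ix_i^2$ with $a_i>0$,
weighted $r$-norms with $r\ge2$, and maxima of these.

\section{Gradient Method along Paths with Reverse Influence Sampling}

Section~\ref{sec:rr} replaces $g$ by an explicit estimator.
Section~\ref{sec:frame} reduces CIM-BS to maximizing that estimator with a
fraction of the budget, and Section~\ref{sec:grad} solves this problem.

\subsection{Properties of the Reverse Reachable Sets}\label{sec:rr}

A reverse reachable (RR) set $R$ consists of the nodes that reach a uniformly
random root in a random live-edge graph. It satisfies
$\sigma(S)=n\Pr[R\cap S\ne\emptyset]$~\cite{BBCL}. For a collection $\cR$ of
$\theta$ independent RR sets, let
\[
\hat g(\bx)=\frac n\theta\sum_{R\in\cR}\Big(1-\prod_{v\in R}(1-h_v(\bx))\Big).
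\]
This function is nonnegative, $C^1$, monotone and DR-submodular~\cite{CWY}.

\begin{lemma}\label{lem:rr}
Let $0<\varepsilon<1$ and $\theta\ge3(\ell+3)n\ln(2n)/\varepsilon^2$. With
probability at least $1-n^{-\ell}/2$, we have
$|\hat g(\bx)-g(\bx)|\le\varepsilon g(\bx)$ for all $\bx$.
\end{lemma}

\subsection{Algorithmic Framework}\label{sec:frame}

Put $\beta_0=2\sqrt2-2$ and $\beta_1=2\sqrt2/3$. Note that $A_2(\beta)=\beta$
exactly when $\beta\le\beta_0$. Let $I_1=(0,1]$ and
$I_2=[\beta_0,1]\setminus\{\beta_1\}$. The value $\beta_1$ is where our two
constructions meet, and we leave it out only to avoid a degenerate case. Assume
that $1/\varepsilon$ is an integer. Let
$\cB_1=\{\varepsilon,2\varepsilon,\dots,1\}$, and let $\cB_2\subset I_2$ be an
$\varepsilon$-net of $[\beta_0,1]$ of size $O(1/\varepsilon)$.

Algorithm~\ref{alg:main} guesses the cost $b$ of the optimum and the fraction
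$\beta$ of it to spend. It does not need to know $\rho$. The subroutine \PG{}
returns a point of $\beta\cK_b$ whose $\hat g$-value is nearly $A_p(\beta)$ times
the maximum over $\cK_b$.

\begin{algorithm}[t]
\caption{\PGRIS{} for a $p$-convex instance}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\theta$ RR sets as in Lemma~\ref{lem:rr} and form $\hat g$
\State $\delta\gets n^{-\ell}\varepsilon/(2|\cB_p|)$
\For{$b\in\{\varepsilon k,2\varepsilon k,\dots,k\}$ and $\beta\in\cB_p$}
\State $\bx_{b,\beta}\gets\PG(\hat g,\cK_b,\beta,\varepsilon,\delta)$
\EndFor
\State\Return the point with the largest $\hat g+s$ among $\bzero$ and all $\bx_{b,\beta}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$ and $\varepsilon,\ell>0$. On a $p$-convex instance, with
probability at least $1-n^{-\ell}$, \PGRIS{} returns $\bx\in\cP$ such that for
all $\by\in\cP$ and $\beta\in[0,1]$,
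\begin{equation}\label{eq:main}
(g+s)(\bx)\ \ge\ A_p(\beta)\,g(\by)+\lambda\big(k-\beta c(\by)\big)-O(\varepsilon)\OPT .
\end{equation}
In particular, $(g+s)(\bx)\ge(\alpha_p(\rho)-O(\varepsilon))\OPT$ whenever
$\lambda k\ge\rho\,\OPT$. The implied constants are absolute.
\end{theorem}

\subsection{Gradient Algorithm}\label{sec:grad}

\noindent{\bf A Separable Upper Bound.\ \ }
Call $f:\R_+^d\to\R_+$ \emph{regular} if it is $C^1$, monotone and
DR-submodular, and $\partial_if(\bx)=0$ whenever $x_i\ge2$. We use three bounds.
In each, the right-hand side is a sum of functions of the single coordinates of
$\by$.

\begin{lemma}\label{lem:ineq}
Let $f$ be regular, $\by\ge\bzero$, $\bzero\le\ba\le\bb\le\bb'$ and
$\bz=(\by\vee\ba)\wedge\bb'$. Then
\begin{align}
f(\by)&\le f(\bb)+\ip{\nabla f(\bb)}{(\by-\bb)^+},\tag{B1}\label{B1}\\
f(\by)&\le f(\bb)+\tfrac12\ip{\nabla f(\bb)}{(\by\vee\ba)-\bb}
 +\tfrac12\ip{\nabla f(\ba)}{(\by-\bb)^+},\tag{B2}\label{B2}\\
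f(\by)&\le f(\bb)+\tfrac12\ip{\nabla f(\bb)}{\bz-\bb}
 +\tfrac12\ip{\nabla f(\ba)}{(\by-\bb)^++(\by-\bb')^+}
 -\tfrac12\ip{\nabla f(\bb')}{(\bb-\bz)^+}.\tag{B3}\label{B3}
\end{align}
\end{lemma}

We mix these with weights $w_1,w_2,w_3\ge0$, and write
\[
W=w_1+w_2+w_3,\qquad \Phi(t)=1+w_1t+w_2t^2 .
\]
The points $\ba,\bb,\bb'$ lie on two paths, chosen separately in each coordinate.

\begin{definition}[Admissible Paths]\label{def:adm}
Let $Y\ge0$ be a bounded random variable, $u(x)=\E(Y-x)^+$, and $X\ge0$. Consider
a nondecreasing $C^1$ path $x:[0,1]\to\R_+$ with $x(1)=X$, and a path
$\bar x(t)=X+\frac\Delta2(t^{-2}-1)$ on $(0,1]$ with $\Delta\ge0$. Put
\begin{gather*}
U=\int_0^1u(x(t))\,dt,\qquad \bar U=\int_0^1u(\bar x(t))\,dt,\qquad
K=\int_0^1\E[Y\vee x(t)]\,dt=U+\int_0^1x(t)\,dt,\\
J=K-X+\Delta,\qquad D(t)=\int_0^t\big(x(t)-x(t')\big)\,dt' .
\end{gather*}
The paths are \emph{admissible} for $(Y,X)$ if
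\begin{align}
w_1u(x(t))+w_2\big(U-D(t)\big)+w_3J&\le\Phi(t)\,x'(t)\qquad(0\le t\le1),\tag{P1}\label{P1}\\
w_3\bar U&\le w_3J.\tag{P2}\label{P2}
\end{align}
\end{definition}

Given paths in every coordinate, let $\bx(t)$ and $\bar\bx(t)$ be the resulting
vectors. Define a random function $\Lambda$ as follows. Draw $j\in\{1,2,3\}$ with
probability $w_j/W$. Independently, draw $t_0$ uniformly from $[0,1]$, and
$(t',t)$ uniformly from $\{0<t'<t<1\}$. Then $\Lambda(\by)$ is the right-hand
side of
\begin{itemize}
\item \eqref{B1} with $\bb=\bx(t_0)$, if $j=1$;
\item \eqref{B2} with $\ba=\bx(t')$ and $\bb=\bx(t)$, if $j=2$;
\item \eqref{B3} with $\ba=\bx(t_0)$, $\bb=\bar\bx(t)$ and $\bb'=\bar\bx(t')$, if $j=3$.
\end{itemize}
Thus $\Lambda\ge f$ everywhere. Admissibility gives a bound in the other direction.

\begin{lemma}\label{lem:cert}
Let $f$ be regular and let $\bY$ be a random vector independent of $\Lambda$. If
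the paths of each coordinate $i$ are admissible for $(Y_i,X_i)$, then
$f(\bX)\ge\frac{W}{1+W}\,\E[\Lambda(\bY)]$.
\end{lemma}

\noindent{\bf Choice of the Paths.\ \ }
What remains is one-dimensional. The next lemma is the technical core of the
paper. Its weights do not depend on $Y$, so all coordinates can share them.

\begin{lemma}\label{lem:paths}
For $p\in\{1,2\}$ and $\beta\in I_p$, there are weights with
$W/(1+W)=A_p(\beta)$ such that every bounded $Y\ge0$ has admissible paths with
$X=\beta(\E Y^p)^{1/p}$.
\end{lemma}

There are three constructions.
\begin{enumerate}
\item[(a)] For $p=1$, take $w_2=w_3=0$, $\Delta=0$ and $x(t)=\E[Y]\ln\Phi(t)$.
\item[(b)] For $p=2$ and $\beta_0\le\beta<\beta_1$, take $w_1=0$ and
\begin{equation}\label{eq:two}
x(t)=Xt\sqrt{(1+w_2)/\Phi(t)},\qquad w_3\Delta=X-W(K-X).
\end{equation}
\item[(c)] For $p=2$ and $\beta_1<\beta\le1$, take $w_3=0$ and $\Delta=0$, and
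solve, backward from $t=1$,
\begin{equation}\label{eq:ode}
\Phi x'=w_1u(x)+Q,\qquad Q'=-w_2t\,x',\qquad x(1)=X,\quad Q(1)=w_2X/W .
\end{equation}
\end{enumerate}
In (b) and (c), the division of $W$ between the two remaining weights solves a
scalar equation given in Appendix~\ref{app:paths}.

\medskip\noindent{\bf The Algorithm \PG.\ \ }
The input includes a compact $p$-convex set $\cK\ni\bzero$. Delete the
coordinates that vanish on $\cK$, and rescale the others so that
$\max_{\bx\in\cK}x_i=1$. Averaging $d$ maximizers gives $\bv\in\cK$ with all
$v_i\ge1/d$. Let $\varphi(0)=0$, and let $\varphi'$ equal $1$ up to
$1-\varepsilon$, fall linearly to $0$ at $1+\varepsilon$, and stay $0$
afterwards. Applying $\varphi$ coordinatewise, set
\[
f(\bx)=\hat g\big((1-\varepsilon)\varphi(\bx)+\varepsilon\beta\bv\big),
\qquad L=\|\nabla f(\bzero)\|_1 .
\]
Let $\xi=1/\lceil d/(\beta\varepsilon^2)\rceil$ and
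$\Gamma=\{0,\xi,2\xi,\dots,1\}$. A state $\mu=(\mu_1,\dots,\mu_d)$ is a tuple of
distributions on $\Gamma$. For $Y_i\sim\mu_i$, write
$\boldsymbol m(\mu)=(\E\bY^p)^{1/p}$ and $\Lambda(\mu)=\E_{\bY}\Lambda(\bY)$.
The function $\Lambda(\mu)$ is affine in $\mu$, because $\Lambda$ is separable.
The set $\cM=\{\mu:\boldsymbol m(\mu)\in\cK\}$ is convex, because $\cK$ is
$p$-convex. Algorithm~\ref{alg:grad} runs entropy-regularized online linear
optimization over $\cM$. (If $L=0$, then $f$ is constant and any $\eta$ will do.)

\begin{algorithm}[t]
\caption{$\PG(\hat g,\cK,\beta,\varepsilon,\delta)$}\label{alg:grad}
\begin{algorithmic}[1]
\State $T\gets\lceil32\,\xi^{-2}(d\ln|\Gamma|+\ln(1/\delta))\rceil$,\quad
 $\eta\gets\sqrt{d\ln|\Gamma|/T}\,/(2L)$
\For{$j=1,\dots,T$}
\State $\mu^j\gets$ the maximizer over $\cM$ of
 $\eta\sum_{j'<j}\Lambda^{j'}(\mu)+\sum_i\mathrm{Entropy}(\mu_i)$
\State $\bX^j\gets\beta\,\boldsymbol m(\mu^j)$
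\State Form the paths of Lemma~\ref{lem:paths} for each $\mu^j_i$, and draw $\Lambda^j$
\EndFor
\State\Return $(1-\varepsilon)\bX^j+\varepsilon\beta\bv$ for the $j$ with the largest $f(\bX^j)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grad}
Let $\cK\ni\bzero$ be compact and $p$-convex, and let $\beta\in I_p$. Let
$\hat g$ be any nonnegative, $C^1$, monotone DR-submodular function on a box
containing $\cK$. Then \PG{} returns $\bx\in\beta\cK$, and with probability at
least $1-\delta$,
\[
\hat g(\bx)\ge\big(A_p(\beta)-5\varepsilon\big)\max_{\by\in\cK}\hat g(\by).
\]
\end{theorem}

The rest of the curve $A_2$ follows. For $\beta<\beta_0$, multiply the output for
$\beta_0$ by $\beta/\beta_0$ and use concavity along rays. For $\beta_1$, use a
slightly smaller value.

\medskip\noindent{\bf Total Time Complexity.\ \ }
An iteration uses at most three gradients and two values of $\hat g$. Summing $T$
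over all calls, \PGRIS{} makes $\tilde O(d^2(d+\ell)/\varepsilon^7)$ such
evaluations. Each takes one query per node and $O(nd+\sum_{R\in\cR}|R|)$
arithmetic operations.

The other steps involve neither the network nor the $h_v$. They are convex
programs over $\cK$ or $\cM$, scalar root finding, and the planar system
\eqref{eq:ode}, in which $u$ is piecewise linear. We treat them as exact
subroutines, as \cite{CZZ} treats the proximal step. For the 1-norm or 2-norm
cost on $\R_+^d$ or a box, $\cM$ is a product of simplices cut by one linear
inequality. The update then has a closed form up to one Lagrange multiplier.

\section{Optimality of the Ratios}

\begin{theorem}\label{thm:lower}
Fix $p\in\{1,2\}$, $\rho\in[0,1)$ and $\varepsilon>0$. Consider the instances
with $\cD=\R_+^d$, $c(\bx)=\|\bx\|_p$ and $\lambda k\ge\rho\,\OPT$. A randomized
algorithm that finds an $(\alpha_p(\rho)+\varepsilon)$-approximation with
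probability at least $1/2$ on each of them needs $e^{\Omega(d)}$ queries. This
holds even for a single node with a Lipschitz and smooth activation function.
\end{theorem}

For the 2-norm, the first two phases of $\alpha_2$ come from one activation
function, which hides half of the strategies. The third phase comes from adding
a strategy with a nearly linear response. The same two ingredients show that
$A_2(\beta)$ cannot be improved for any $\beta$: the first gives the bound
$\sqrt2\beta-\beta^2/2$, and a linear function gives the bound $\beta$.

\section{Conclusion and Further Work}

We have found the optimal approximation ratio of CIM-BS for the 1-norm and 2-norm
costs, at every relative weight of budget saving. Three questions remain. We do
not know the exact trade-off for other norms. Our algorithm covers independent
strategy activation, but our lower bound does not, so explicit response curves
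might allow better ratios under the 2-norm. Finally, the iteration bound is a
large polynomial, and we have not tested the method experimentally.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:rr}]
Let $\hat\sigma(S)$ be $n$ times the fraction of sets in $\cR$ that meet $S$. If
$|S|=j\ge1$, then $\sigma(S)\ge j$, and the Chernoff bound gives
\[
\Pr\big[|\hat\sigma(S)-\sigma(S)|>\varepsilon\sigma(S)\big]
\le2e^{-\varepsilon^2\theta j/(3n)}\le2(2n)^{-(\ell+3)j}.
\]
There are at most $n^j$ such sets, so the total failure probability is at most
$n^{-\ell}/2$. The values $\hat g(\bx)$ and $g(\bx)$ are averages of $\hat\sigma$
and $\sigma$ over the same random seed set, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-n^{-\ell}$, Lemma~\ref{lem:rr} holds and every call
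satisfies Theorem~\ref{thm:grad}. Then $|\hat g-g|\le\varepsilon\OPT$ on $\cP$.
By convexity, every point of $\beta\cK_b$ lies in $\cD$ and costs at most
$\beta b$. So all candidates are feasible.

Fix $\by\in\cP$ and $\beta\in[0,1]$, with $\beta\ge\beta_0$ if $p=2$. Choose a
grid value $b\in[c(\by),c(\by)+\varepsilon k]$, and $\beta'\in\cB_p$ within
$\varepsilon$ of $\beta$. Then
\[
(\hat g+s)(\bx_{b,\beta'})\ge(A_p(\beta')-5\varepsilon)\hat g(\by)+\lambda(k-\beta'b).
\]
Since $A_p$ is 1-Lipschitz, $g(\by)\le\OPT$ and $\lambda k\le\OPT$, this gives
\eqref{eq:main}. For $p=2$, the right-hand side of \eqref{eq:main} is affine in
$\beta\in[0,\beta_0]$. We have covered $\beta_0$, and the candidate $\bzero$
covers $\beta=0$, so \eqref{eq:main} holds on this interval too.

Now let $\by$ be optimal, so that $g(\by)=\OPT-\lambda(k-c(\by))$. Then
\[
A_p(\beta)g(\by)+\lambda(k-\beta c(\by))
=A_p(\beta)\OPT+(1-\beta)\lambda k+(\beta-A_p(\beta))\,\lambda(k-c(\by)).
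\]
The last term is nonnegative. Use $\lambda k\ge\rho\,\OPT$ and maximize over $\beta$.
\end{proof}

\section{Omitted Proofs in Subsection~\ref{sec:grad}}

\subsection{Proof of Lemma~\ref{lem:ineq}}

Integrating the gradient along a segment shows that, for
$\ba\le\bx\le\bx'\le\bb'$,
\begin{equation}\label{eq:basic}
\ip{\nabla f(\bb')}{\bx'-\bx}\le f(\bx')-f(\bx)\le\ip{\nabla f(\ba)}{\bx'-\bx}.
\end{equation}
Together with $f(\by)\le f(\by\vee\bb)$, this gives \eqref{B1}. It also gives the
standard inequality (see~\cite{CVZ})
\begin{equation}\label{eq:cvz}
f(\bx\vee\bb)+f(\bx\wedge\bb)\le2f(\bb)+\ip{\nabla f(\bb)}{\bx-\bb}.
\end{equation}
For \eqref{B2}, let $\bx=\by\vee\ba$. Then $f(\by)\le f(\bx\vee\bb)$, and
$f(\by)\le f(\bx)\le f(\bx\wedge\bb)+\ip{\nabla f(\ba)}{(\by-\bb)^+}$. Average
these two bounds and apply \eqref{eq:cvz}.

For \eqref{B3}, monotonicity and \eqref{eq:basic} give
\begin{align*}
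f(\by)&\le f(\bz)+\ip{\nabla f(\ba)}{(\by-\bb')^+},\\
f(\bz)&\le f(\bz\wedge\bb)+\ip{\nabla f(\ba)}{(\by-\bb)^+-(\by-\bb')^+},\\
f(\bz)&\le f(\bz\vee\bb)-\ip{\nabla f(\bb')}{(\bb-\bz)^+}.
\end{align*}
Substitute the average of the last two lines into the first, and apply
\eqref{eq:cvz} with $\bx=\bz$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Since $f$ is regular, all terms of $\Lambda(\bY)$ are bounded, and we may
exchange integrals. We collect the terms of $W\,\E[\Lambda(\bY)]$, recalling that
$(t',t)$ has density $2$.

The value $f(\bx(t))$ has weight $w_1+2w_2t=\Phi'(t)$, and $f(\bar\bx(t))$ has
weight $2w_3t$. Now fix a coordinate $i$ and drop its index. The coefficient of
$\partial_if(\bx(t))$ receives $w_1u(x(t))$ from \eqref{B1}. From \eqref{B2} it
receives
\[
w_2\int_0^t\big(x(t')+u(x(t'))-x(t)\big)dt'+w_2\int_t^1u(x(t'))\,dt'=w_2(U-D(t)),
\]
and from \eqref{B3} it receives $w_3\bar U$.

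In \eqref{B3}, averaging over $Y$ and $t_0$ gives $\E z=K-u(b')$ and
$\E(b-z)^+=b-K+u(b)$. So the coefficient of $\partial_if(\bar\bx(t))$ is $w_3$
times
\begin{multline*}
\int_0^t\big(K-u(\bar x(t'))-\bar x(t)\big)dt'
-\int_t^1\big(\bar x(t')-K+u(\bar x(t'))\big)dt'\\
=K-\bar U-\Big(X-\Delta+\frac\Delta t\Big)=(J-\bar U)+t^2\bar x'(t).
\end{multline*}
By \eqref{P2}, $w_3(J-\bar U)\ge0$. The descending path lies above the ascending
one, so moving this part of the coefficient to $\partial_if(\bx(t))$ can only
increase the total. After the move, \eqref{P1} says that the coefficient of
$\partial_if(\bx(t))$ is at most $\Phi(t)x'(t)$. Hence
\[
W\,\E[\Lambda(\bY)]\le\int_0^1\frac{d}{dt}\Big[\Phi(t)f(\bx(t))+w_3t^2f(\bar\bx(t))\Big]dt
=(1+W)f(\bX)-f(\bx(0)).
\]
The lemma follows because $f\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:paths}}\label{app:paths}

If $Y=0$ almost surely, the zero paths are admissible. Otherwise we may rescale
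so that $X=1$, because all conditions are homogeneous.

In case (a), let $w_1=e^\beta-1$. Then $x(0)=0$, $x(1)=X$ and
$\Phi x'=w_1\E Y\ge w_1u(x)$, as required.

For $p=2$, put $\tau=\beta/\sqrt2$. Then $A_2(\beta)=1-(1-\tau)^2$, so we need
$1+W=(1-\tau)^{-2}$. The normalization reads $\E Y^2=\beta^{-2}$. In both (b) and
(c), the tight distribution is $Y^*$, which is uniform on $\{0,1/\tau\}$.

\subsubsection*{Case (b): $2-\sqrt2\le\tau<2/3$}

Let $w_3=\vartheta W$ and $w_2=(1-\vartheta)W$. We choose $\vartheta\in(0,1)$ in
Step 3.

\medskip\noindent\emph{Step 1: what has to be shown.}
For the path in \eqref{eq:two}, $x'=\sqrt{1+w_2}\,\Phi^{-3/2}$. Since $D'=tx'$,
we obtain
\[
\Phi x'+w_2D=\sqrt{1+w_2},\qquad w_2\int_0^1x=1+w_2-\sqrt{1+w_2}.
\]
So \eqref{P1} is equivalent to $w_2K+w_3J\le1+w_2$, which holds with equality by
the choice of $\Delta$. Define
\[
\kappa(y)=\int_0^1\big(y\vee x(t)\big)\,dt,\qquad
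e_\Delta(y)=\int_0^1(y-\bar x(t))^+dt=z+\Delta-\sqrt{\Delta^2+2\Delta z},
\quad z=(y-1)^+ .
\]
Then $K=\E\kappa(Y)$ and $\vartheta\Delta=1/W+1-K$. It remains to prove
\begin{equation}\label{eq:goal}
\Delta\ge0\qquad\text{and}\qquad \E e_\Delta(Y)\le J=1/W+(1-\vartheta)\Delta .
\end{equation}

\noindent\emph{Step 2: reduction to two-point distributions.}
For $r\in(0,1]$, let $Y_r$ equal $1/(\beta r)$ with probability $r^2$, and $0$
otherwise. Fix any number $\Delta>0$, and let $\Pi=\nu_1\kappa+\nu_2e_\Delta$
with $\nu_1,\nu_2\ge0$ not both zero. We claim that every maximizer of $\E\Pi(Y)$
subject to $Y\ge0$ and $\E Y^2\le\beta^{-2}$ is some $Y_r$.

The constraint has a Lagrange multiplier $\nu$, which is positive because $\Pi$
is unbounded. So the constraint is tight, and $Y$ is supported on the maximizers
of $\Pi(y)-\nu y^2$. The derivative $\psi(y)=\Pi'(y)-2\nu y$ is continuous and
vanishes at $0$.
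\begin{itemize}
\item On $[0,1]$, $e_\Delta'=0$, and $\kappa'$ is the inverse of the strictly
concave function $x$. So $\psi$ is strictly convex or equals $-2\nu y$. If it has
a zero in $(0,1]$, it is negative before that zero. Thus no maximizer lies in $(0,1]$.
\item On $[1,\infty)$, $\kappa'=1$ and $e_\Delta'=1-\sqrt{\Delta/(\Delta+2z)}$.
So $\psi$ is strictly concave or strictly decreasing, and has at most two zeros.
By Rolle's theorem, two maximizers would give three.
\end{itemize}
There is therefore at most one positive maximizer, which proves the claim.

Suppose that \eqref{eq:goal} holds for every $Y_r$, and let $Y$ be arbitrary,
with its own value $\Delta$. The feasible distributions form a weakly compact,
uniformly integrable family, and $\kappa$ and $e_\Delta$ grow linearly, so the
maxima below are attained. The claim with $\nu_2=0$ shows that $\Delta\ge0$, and
that $\Delta=0$ is possible only if $Y$ is some $Y_r$.

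Let $\Delta>0$. The pairs $(\E\kappa,\E e_\Delta)$ of feasible distributions form
a compact convex set. The pair of $Y$ is dominated by a Pareto-optimal pair, and
that pair maximizes a nonzero nonnegative combination. By the claim, it belongs
to some $Y_r$. The value $\Delta_r$ of this distribution satisfies
$0\le\Delta_r\le\Delta$. Since $e_\Delta$ is nonincreasing in $\Delta$,
\[
\E e_\Delta(Y)\le\E e_\Delta(Y_r)\le\E e_{\Delta_r}(Y_r)
\le1/W+(1-\vartheta)\Delta_r\le1/W+(1-\vartheta)\Delta .
\]
So it suffices to prove \eqref{eq:goal} for $Y_r$.

\medskip\noindent\emph{Step 3: the choice of $\vartheta$.}
Let $a=1-\kappa(0)=1/(1+\sqrt{1+w_2})$, so that $w_2a^2=1-2a$. Since
$w_2\le W<8$, we have $1/4\le a\le1/2$. For $Y_r$, write $q=r^2$, $\bar q=1-q$
and $z=1/(\beta r)-1>0$. Then $\Delta=\Delta(r)$ is a convex quadratic:
\begin{equation}\label{eq:Delta}
\vartheta\Delta(r)=1/W+a\bar q-qz=1/W+a-r/\beta+(1-a)r^2 .
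\end{equation}
Note that $\Delta(0)>a$. Also
$\vartheta\Delta(1)=1/A_2(\beta)-1/\beta\ge0$; this is where $\beta\ge\beta_0$ is
essential.

The second inequality of \eqref{eq:goal} reads
$\bar q(a-\Delta)\le q\sqrt{\Delta^2+2\Delta z}$. For $\Delta\ge0$, it holds if
$\Delta\ge a\bar q$, and it holds if $S(r)\ge0$, where
\begin{equation}\label{eq:S}
S(r)=q^2(\Delta^2+2\Delta z)-\bar q^2(a-\Delta)^2
=\frac{2q}{W}\Delta(1+w_2\Delta)-(a\bar q-\Delta)^2 .
\end{equation}
The second form follows by eliminating $qz$ with \eqref{eq:Delta}. It shows that
$S$ is a polynomial of degree $6$ with positive leading coefficient. It is thus
enough to prove, for $0<r\le1$, that $\Delta(r)\ge0$ and
\begin{equation}\label{eq:MN}
M(r):=\frac{a(1-r^2)-\Delta(r)}{r}\ \le\
N(r):=\sqrt{\tfrac2W\,\Delta(r)\big(1+w_2\Delta(r)\big)} .
\end{equation}

The distribution $Y^*$ corresponds to $r_*=1/\sqrt2$. There
$z_*=1/\tau-1\in(1/2,1/\sqrt2]$, and $Wz_*^2=1+2z_*$. Using $w_2a^2=1-2a$,
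\[
2(a+z_*)\,\vartheta\Delta(r_*)=(a+z_*)(2/W+a-z_*)=a^2-(1-2a)/W=\vartheta a^2 .
\]
So $\Delta(r_*)=\Delta_*:=a^2/(2(a+z_*))$. This gives $S(r_*)=0$ and $M(r_*)>0$.
Differentiate the first form in \eqref{eq:S} at $r_*$, where $q'=\sqrt2$ and
$z'=-\sqrt2(1+z_*)$:
\begin{equation}\label{eq:Sprime}
2S'(r_*)=(a+z_*)\Delta'(r_*)+\sqrt2\,\Delta_*(4\Delta_*+7z_*-1).
\end{equation}
By \eqref{eq:Delta}, $\sqrt2\,\vartheta\Delta'(r_*)=1-2a-z_*$. Hence $S'(r_*)=0$
exactly when
\[
\Theta(\vartheta):=2\vartheta\Delta_*\frac{4\Delta_*+7z_*-1}{a+z_*}-(z_*+2a-1)=0 .
\]
Here $a$ and $\Delta_*$ depend continuously on $\vartheta\in[0,1]$. At
$\vartheta=0$ we have $\Theta<0$, because $z_*>1/2$ and $a\ge1/4$. At
$\vartheta=1$ we have $a=1/2$, and with $v=1+2z_*\in(2,1+\sqrt2]$,
\[
\Theta(1)=z_*\,(7v-2-v^3)/v^3>0 .
\]
Indeed, $7v-2-v^3$ is concave, and is positive at $2$ and at $1+\sqrt2$. We fix a
root $\vartheta\in(0,1)$ of $\Theta$. Then $M$ and $N$ are tangent at $r_*$.

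\medskip\noindent\emph{Step 4: proof of \eqref{eq:MN}.}
The function $M$ is affine plus $(a-\Delta(0))/r$. So it is concave on
$(0,\infty)$, and tends to $-\infty$ at $0$.

Suppose first that $\Delta\ge0$ on all of $\R$. Write
$\Delta=\omega^2+\Delta_{\min}$, with $\omega$ affine in $r$ and
$\Delta_{\min}\ge0$. Then $N=\sqrt{c_2\omega^4+c_1\omega^2+c_0}$ with
$c_0,c_1,c_2\ge0$. This is the Euclidean norm of a vector of nonnegative convex
functions, so $N$ is convex. The common tangent at $r_*$ separates $M$ from $N$,
which proves \eqref{eq:MN}.

Suppose instead that $\Delta$ has real roots $r_2<r_3$. By \eqref{eq:Sprime},
$\Delta'(r_*)<0$, so $r_*<r_2$. Since $a\le z_*$, we have $4\Delta_*\le a$. Also
$2.5z_*\le1+3.5a$, because $z_*\le1/\sqrt2$ and $a\ge1/4$. Therefore
\[
\frac1{r_2-r_*}+\frac1{r_3-r_*}=-\frac{\Delta'(r_*)}{\Delta_*}
=\sqrt2\,\frac{4\Delta_*+7z_*-1}{a+z_*}\le4.5\sqrt2<\frac2{1-r_*}.
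\]
Thus $r_3>1$, and $\Delta(1)\ge0$ forces $r_2\ge1$. In particular $\Delta>0$ on
$(0,1)$.

Since $M(1)\le0$, the set where $M>0$ is an interval $(r_0,r_1)$ with
$0<r_0<r_*<r_1\le1$. We have $S(r_0)>0$. Also $S>0$ just to the left of $r_1$.
This is clear if $r_1<1$. If $r_1=1$, then $\Delta$ has a simple zero at $1$,
while $(a\bar q-\Delta)^2$ vanishes there to order at least two.

If \eqref{eq:MN} failed, $S$ would be negative somewhere in $(r_0,r_1)$. It would
have two sign changes there, as well as a multiple zero at $r_*$, and hence at
least four zeros counted with multiplicity. But $S(0)<0$, $S(r_3)<0$ and
$S(+\infty)=+\infty$ give three more zeros, in $(0,r_0)$, $[r_1,r_3)$ and
$(r_3,\infty)$. This is impossible for a polynomial of degree $6$. Case (b) is
proved.

\subsubsection*{Case (c): $2/3<\tau\le1/\sqrt2$}

Here $w_1+w_2=W$. We choose $w_1,w_2>0$ in Step 3.

\medskip\noindent\emph{Step 1: it suffices to show that $x(0)\ge0$.}
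The function $u$ is nonnegative and Lipschitz on $\R$, so \eqref{eq:ode} has a
unique solution on $[0,1]$. While $Q>0$ we have $x'>0$, and then $Q$ grows as $t$
decreases. So $x'>0$ throughout.

Since $Q(t)=Q(0)-w_2D(t)$, condition \eqref{P1} is equivalent to $w_2U\le Q(0)$.
We have $Q(0)=Q(1)+w_2\int_0^1tx'$ and $\int_0^1Q=Q(1)+w_2\int_0^1t^2x'$.
Integrating the first equation of \eqref{eq:ode} now gives
$w_1U=\int_0^1(1+w_1t)x'-Q(1)$. Therefore
\[
w_1\big(w_2U-Q(0)\big)=w_2(1-x(0))-WQ(1)=-w_2\,x(0).
\]
As \eqref{P2} is trivial, the paths are admissible once $x(0)\ge0$.

\medskip\noindent\emph{Step 2: the path of $Y^*$.}
Let $B=\sqrt{\Phi(1)}=1/(1-\tau)$. Let $x_*(t)=C\int_0^t\Phi^{-3/2}$, with $C$
chosen so that $x_*(1)=1$. Integrate the identities
\[
(\Phi^{-1/2})'=-(w_1/2+w_2t)\Phi^{-3/2},\qquad
(t\Phi^{-1/2})'=(1+w_1t/2)\Phi^{-3/2}
\]
over $[0,1]$, and eliminate $\int t\Phi^{-3/2}$. With $w_2=B^2-1-w_1$, this gives
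$C/B=1+w_1/(2B+2)$ when $w_1^2\ne4w_2$, and by continuity in all cases.

For $Y^*$ we have $u(x)=(1/\tau-x)/2$ on $[0,1]$. The function
$Q=\Phi x_*'-w_1u(x_*)$ satisfies $Q'=-w_2tx_*'$ and
$Q(1)=C/B-w_1/(2B-2)=w_2/W$. So $x_*$ solves \eqref{eq:ode} for $Y^*$, and
$x_*(0)=0$.

\medskip\noindent\emph{Step 3: a test function, and the choice of weights.}
Let $F=x_*\sqrt\Phi$, and define $P$ on $[0,1]$ by $P(x_*(t))=F(t)$. Let
$H=\sqrt\Phi\,F'$. Direct differentiation gives
\[
H=C\Phi^{-1/2}+\tfrac12x_*\Phi',\qquad H'=w_2x_*,\qquad
H^2-w_2F^2=C^2,\qquad P'(x_*)=H\Phi/C .
\]
So $P'$ is positive and increasing, and
\begin{equation}\label{eq:three}
\frac{PP''}{(P')^2}(x_*)=\frac F{F'}\Big(\frac{\Phi'}\Phi+\frac{H'}H\Big)
=\frac{x_*\Phi'}H+\frac{w_2F^2}{H^2}\le2+1=3 .
\end{equation}

Let $\bar m=\int_0^1xP'(x)\,dx/P(1)$. It depends continuously on $w_1\in[0,W]$.
If $w_1=0$, then $F=Ct$, and $\bar m=\int_0^1x_*=1/(2-\tau)>1/(2\tau)$. If
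$w_2=0$, then $P(x)=x/(1-\tau x)$, and
\[
\bar m=\frac1\tau+\frac{(1-\tau)\ln(1-\tau)}{\tau^2}<\frac1{2\tau}.
\]
The last inequality says that $-2\ln(1-\tau)-\tau/(1-\tau)>0$. This expression
decreases for $\tau>1/2$, and at $\tau=1/\sqrt2$ it equals
$2\ln(2+\sqrt2)-1-\sqrt2>0.04$. We can therefore fix $w_1,w_2>0$ with
$\bar m=1/(2\tau)$.

Let $\Pi(y)=\int_0^1P'(x)(y-x)^+dx$. On $(0,1]$, the ratio $\Pi(y)/y^2$ increases
because $P'$ does. For $y\ge1$ it equals $P(1)(y-\bar m)/y^2$, which is largest at
$y=2\bar m=1/\tau$. Hence $\Pi(y)\le\tau^2\Pi(1/\tau)\,y^2$ for all $y\ge0$, and
\begin{equation}\label{eq:upper}
\E\Pi(Y)\le\tfrac12\Pi(1/\tau)=\E\Pi(Y^*).
\end{equation}

\noindent\emph{Step 4: the variational argument.}
Suppose that the path of $Y$ has $x(0)<0$, and let $\tilde x=x^+$. Substitute
$x=x(t)$ in $\E\Pi(Y)=\int_0^1P'(x)u(x)\,dx$, use \eqref{eq:ode}, and integrate
the term containing $Q$ by parts twice. The result is
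\[
w_1\E\Pi(Y)=\cE(\tilde x)-\frac{w_2}{W}P(1)-w_2\Pi(1),\qquad
\cE(x):=\int_0^1\Big(\Phi\,P'(x)\,(x')^2+w_2\Pi(x)\Big)dt .
\]
The same identity holds for $Y^*$ and $x_*$. We show that
$\cE(\tilde x)>\cE(x_*)$, contradicting \eqref{eq:upper}.

Change variables to $\zeta(x)=\int_0^x\sqrt{P'}$, and write
$\Pi(x)=\Psi(\zeta(x))$. Then $\cE=\int(\Phi(\zeta')^2+w_2\Psi(\zeta))\,dt$. We
have $\Psi'=P/\sqrt{P'}$, and by \eqref{eq:three},
\[
\Psi''=1-\frac{PP''}{2(P')^2}\ge-\frac12 .
\]
For $\zeta_*=\zeta(x_*)$ we have $\Phi\zeta_*'=\sqrt{CH}$, and so
\begin{equation}\label{eq:EL}
2(\Phi\zeta_*')'=w_2x_*\sqrt{C/H}=w_2\Psi'(\zeta_*).
\end{equation}
The difference $v=\zeta(\tilde x)-\zeta_*$ is piecewise $C^1$ and vanishes at $0$
and $1$. It is not identically zero, since $\tilde x$ vanishes near $0$. Expand
$\cE$ around $\zeta_*$. The terms linear in $v$ cancel by \eqref{eq:EL}, leaving
\[
\cE(\tilde x)-\cE(x_*)\ge\int_0^1\Big(\Phi(v')^2-\frac{w_2}4v^2\Big)dt
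=\int_0^1\Big((1+w_1t)(v')^2+w_2\big(tv'+\tfrac12v\big)^2\Big)dt>0 .
\]
The equality uses $\int_0^1tvv'=-\frac12\int_0^1v^2$, as in the proof of Hardy's
inequality. This contradiction shows that $x(0)\ge0$, and completes the proof of
Lemma~\ref{lem:paths}. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}

The output is $\beta((1-\varepsilon)\boldsymbol m(\mu^j)+\varepsilon\bv)$, which
lies in $\beta\cK$. Its $\hat g$-value is at least $f(\bX^j)$, because
$\varphi(x)\le x$. Each $\partial_if$ is a product of nonnegative nonincreasing
functions and vanishes for $x_i\ge2$, so $f$ is regular.

Let $\by$ maximize $\hat g$ over $\cK$. Since $\hat g$ is nonnegative and concave
along rays,
\begin{equation}\label{eq:fy}
f(\by)\ge\hat g((1-\varepsilon)^2\by)\ge(1-2\varepsilon)\hat g(\by),\qquad
\frac{\varepsilon\beta}dL\le\ip{\nabla\hat g(\varepsilon\beta\bv)}{\varepsilon\beta\bv}
\le\hat g(\varepsilon\beta\bv)\le\hat g(\by).
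\end{equation}
In particular $\xi L\le\varepsilon\hat g(\by)$. Let $\mu_i^*$ be the distribution
on the two grid points around $y_i$ whose $p$-th moment is $y_i^p$. Then
$\mu^*\in\cM$, and $\Lambda^j\ge f$ gives $\Lambda^j(\mu^*)\ge f(\by)-\xi L$. Put
$Z_j=\Lambda^j(\mu^*)-\Lambda^j(\mu^j)$. By Lemmas~\ref{lem:cert}
and~\ref{lem:paths},
\begin{equation}\label{eq:drift}
\E[Z_j\mid\Lambda^1,\dots,\Lambda^{j-1}]\ge f(\by)-\xi L-f(\bX^j)/A_p(\beta).
\end{equation}

Up to a constant, $\Lambda^j(\by)=\sum_i\Lambda^j_i(y_i)$, where
$\Lambda^j_i(0)=0$ and $\Lambda^j_i$ is $2\partial_if(\bzero)$-Lipschitz. Hence
$|Z_j|\le2L$, and $\Lambda^j(\mu)$ is $2L$-Lipschitz in the norm
$(\sum_i\|\mu_i\|_1^2)^{1/2}$. The negative of the total entropy is 1-strongly
convex in this norm, and its range is at most $d\ln|\Gamma|$.

We use the standard bound for follow-the-regularized-leader
\cite[Theorem~2.11]{SS}: with a 1-strongly convex regularizer of range $R_0$,
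scaled by $1/\eta$, and $L_0$-Lipschitz linear rewards, the regret over $T$ rounds
is at most $R_0/\eta+\eta TL_0^2$. Here it gives
\[
\sum_jZ_j\le4L\sqrt{Td\ln|\Gamma|}\le\xi LT .
\]
By Azuma's inequality, with probability at least $1-\delta$, the sum of the
conditional means in \eqref{eq:drift} exceeds $\sum_jZ_j$ by at most
$4L\sqrt{2T\ln(1/\delta)}\le\xi LT$. On this event
$\max_jf(\bX^j)\ge A_p(\beta)(f(\by)-3\xi L)$. By \eqref{eq:fy}, this is at least
$(A_p(\beta)-5\varepsilon)\hat g(\by)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $N=2$ if $p=2$, and let $N$ be a large integer if $p=1$. Let $\eta\in(0,1/4)$
be small. These constants do not depend on $d$.

\medskip\noindent\emph{Step 1: a function of two variables.}
For $(a,b)\in[0,1-\eta]^2$, put
\[
t=\frac{a+(N-1)b}N,\qquad F_0=1-(1-a)(1-b)^{N-1},\qquad \phi(t)=1-(1-t)^N .
\]
Both $F_0$ and $\phi(t)$ have nonnegative first and nonpositive second partial
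derivatives in $(a,b)$. By the AM--GM inequality, $F_0\ge\phi(t)\ge2t-t^2$. The
polynomial $F_0-\phi(t)$ and its gradient vanish when $a=b$, so they are
$O((a-b)^2)$ and $O(|a-b|)$ respectively.

We flatten $F_0$ near the diagonal, following~\cite{Von}. Fix a smooth
$\chi_0:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.
For small $\gamma>0$, let $\chi(z)=\chi_0(\gamma\ln|2z|)$, with $\chi(0)=0$. Then
$\chi(z)=0$ for $|z|\le\xi:=e^{-1/\gamma}/2$, and $\chi(z)=1$ for $|z|\ge1/2$.
Moreover $|z\chi'|+|z^2\chi''|=O(\gamma)$. Define
\[
F(a,b)=(1-\eta)\big[\phi(t)+\chi(a-b)\,(F_0-\phi(t))\big]+\eta(2t-t^2).
\]
Each first or second partial derivative of the bracket is a convex combination of
those of $\phi(t)$ and $F_0$, plus $O(\gamma)$. The last term adds at least
$2\eta^2/N$ to each first derivative, and at most $-2\eta/N^2$ to each second
derivative. So for small $\gamma$, $F$ is monotone and DR-submodular. Also
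$0\le F\le F_0$. When $|a-b|<\xi$, $F$ equals
$F^\circ(t):=(1-\eta)\phi(t)+\eta(2t-t^2)\le\phi(t)$.

\medskip\noindent\emph{Step 2: the instance for $p=1$, and for $p=2$ with
$\rho\le\rho_1:=2-\sqrt2$.}
Take a single node, $k=1$ and $\lambda=\rho$. Let $N$ divide $d$; other dimensions
are handled by adding unused coordinates. Fix a smooth, concave, nondecreasing
$\varphi$ with $0\le\varphi(x)\le\min\{x,1-\eta\}$ and $\varphi(1)\ge1-2\eta$,
constant for large $x$.

Choose a uniformly random set $O$ of $d/N$ coordinates. Let $a(\bx)$ and $b(\bx)$
be the averages of $\varphi((d/N)^{1/p}x_i)$ over $O$ and over its complement. Set
$g=h=F(a,b)$. This function is monotone and DR-submodular, with bounded first and
second derivatives. The quantity $t$ is the average over all coordinates, so it
does not depend on $O$. By convexity,
\begin{equation}\label{eq:norm}
Nt^p\le a^p+(N-1)b^p\le\|\bx\|_p^p .
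\end{equation}

Spreading the budget evenly over $O$ shows that $\OPT\ge1-3\eta$. We next check
that $\OPT\le1$, so that $\lambda k\ge\rho\,\OPT$. For $p=1$ this follows from
$F_0\le a+(N-1)b\le\|\bx\|_1$. For $p=2$, let $\nu=\sqrt{a^2+b^2}\le\|\bx\|_2$. It
suffices to show that $(1-a)(1-b)\ge\rho(1-\nu)$. This is trivial if $\nu\ge1$.
If $\nu\le1-\rho$, use $(1-a)(1-b)\ge(1-\nu)^2$. In the remaining case,
\[
(1-a)(1-b)=\frac{(1-a-b)^2+1-\nu^2}2\ge(1-\nu)\,\frac{2-\rho}2\ge\rho(1-\nu).
\]

Call $\bx$ \emph{balanced} if $|a-b|<\xi$. By \eqref{eq:norm}, a feasible balanced
point has objective value at most
\begin{equation}\label{eq:bal}
\max_{0\le\beta\le1}\big\{\phi(\beta N^{-1/p})+\rho(1-\beta)\big\}.
\end{equation}
For $p=1$, this tends to $\alpha_1(\rho)$ as $N\to\infty$. For $p=2$, we have
$\phi(\beta/\sqrt2)=\sqrt2\beta-\beta^2/2$. The maximizer is
$\min\{1,\sqrt2-\rho\}\ge\beta_0$, so \eqref{eq:bal} equals $\alpha_2(\rho)$.

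\medskip\noindent\emph{Step 3: the instance for $p=2$ with $\rho>\rho_1$.}
At $\rho_1$, neither upper bound in Step 2 needs the constraint $\|\bx\|_2\le1$.
That is, $h(\bx)+\rho_1(1-\|\bx\|_2)$ is at most $1$ for all $\bx$, and at most
$\alpha_2(\rho_1)$ for all balanced $\bx$.

Let $\omega=(1-\rho)/(1-\rho_1)$ and $\pi=\omega\rho_1/\rho$. Both lie in $(0,1)$,
and $\rho(1-\pi)=1-\omega$. Keep $k=1$ and $\lambda=\rho$, add one coordinate, and
define
\[
\tilde h\big(\sqrt\pi\,\bx,\sqrt{1-\pi}\,x_0\big)=\omega h(\bx)+(1-\omega)\varphi(x_0).
\]
The cost of this point is
$(\pi\|\bx\|_2^2+(1-\pi)x_0^2)^{1/2}\ge\pi\|\bx\|_2+(1-\pi)x_0$. Since
$\varphi(x_0)\le x_0$, its objective value is at most
\[
\omega\big[h(\bx)+\rho_1(1-\|\bx\|_2)\big]+1-\omega .
\]
So $\OPT\le1$. If $\bx$ is balanced, the value is at most
$\omega\alpha_2(\rho_1)+1-\omega=\alpha_2(\rho)$. Taking $x_0=1$, and $\bx$ of
norm $1$ spread evenly over $O$, again shows that $\OPT\ge1-3\eta$.

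\medskip\noindent\emph{Step 4: queries do not reveal $O$.}
Choose $N$ and $\eta$ so that no feasible balanced point is an
$(\alpha_p(\rho)+\varepsilon)$-approximation. We have $|a-b|\le2|a-t|$. By
Hoeffding's inequality for sampling without replacement, a fixed point is
unbalanced with probability at most $2e^{-d\xi^2/(2N)}$ over the choice of $O$.

Fix the random bits of an algorithm that makes at most $T$ queries, and run it
with $F$ replaced by $F^\circ(t)$. Its queries and output do not depend on $O$.
They are all balanced except with probability $2(T+1)e^{-d\xi^2/(2N)}$. Balanced
points form an open set on which the two activation functions agree, so their
gradients agree there too. In that event the run on the true instance is
identical, and the algorithm fails. Averaging over the random bits, success
probability $1/2$ requires $T+1\ge\frac14e^{d\xi^2/(2N)}$. \qed

\end{document}
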